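# A Short Convergence Proof for Stochastic Variance-Reduced ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVRG-ADMM, due to Zheng and Kwok, runs the alternating direction method of multipliers (ADMM) with stochastic variance reduced gradients (SVRG). Its main guarantee is linear convergence on strongly convex problems. In this paper, we give a short and self-contained proof of this theorem. After the solution is moved to the origin, the three ADMM updates are handled together by completing one square. The variance caused by the current iterate then cancels within the same iteration, and what remains telescopes. The proof needs no additional assumption and gives a smaller contraction factor. It also yields the known rate on general convex problems, with a weaker stepsize condition.

## I. Introduction

Many learning problems combine an average of a large number of losses with a structured regularizer. ADMM [1] treats the two parts separately, and its stochastic versions [2] read only a few samples per iteration. Sampling noise, however, forces the stepsize to decay. Variance reduction [3], [4], [5] removes this restriction, and was brought to ADMM in [6], [7] at the price of memory that grows with the sample size.

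Zheng and Kwok [8] avoided this price with SVRG-ADMM. Their main result [8, Theorem 1] is a linear rate when the loss is strongly convex and the constraint matrix acting on it has full row rank. Related rates were later obtained for an accelerated variant [9], for composition problems [10], and for a primal-dual fixed point method [11].

Two things lengthen such analyses. First, the primal and dual updates are estimated separately, which creates coupling terms that have to be matched later. Second, the variance bound in [4], [8], [11] contains the optimality gap of the previous iterate. The quantity being estimated therefore appears on both sides of the recursion.

In this paper, we remove both complications. The theorem is reduced to one inequality: in expectation, the gap after an iteration is at most the decrease of a quadratic energy plus a fixed fraction of the gap at the start of the stage. The individual tools are known, and are credited in Section III-C. Our contribution is the shorter proof obtained by combining them, together with the improved constants. The nonconvex results of [8] are not considered.

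**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=x^TQx$. The extreme eigenvalues of a symmetric matrix are $\sigma_{\min}$ and $\sigma_{\max}$, and $\dagger$ denotes the pseudoinverse. A differentiable function $h$ is *$L$-smooth* if $h(q)\le h(p)+\nabla h(p)^T(q-p)+\frac L2\|q-p\|^2$ for all $p,q$. This holds whenever $\nabla h$ is $L$-Lipschitz.

## II. Related Work

The problem of interest is

$$
\min_{x,y}\; f(x)+g(y)\;:\;Ax+By=c,\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$

Like SVRG [3], SVRG-ADMM [8] runs in stages of $m$ iterations, during each of which a snapshot $\tilde x$ is held fixed. Iteration $t$ draws a fresh mini-batch $\mathcal I_t$, uniformly among the $b$-element subsets of $\{1,\dots,n\}$, and estimates $\nabla f(x_{t-1})$ by

$$
v_t=\frac1b\sum_{i\in\mathcal I_t}\big(\nabla f_i(x_{t-1})-\nabla f_i(\tilde x)\big)+\nabla f(\tilde x). \tag{2}
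$$

Given a stepsize $\eta>0$, a penalty $\rho>0$ and a symmetric matrix $G\succeq I$, the updates are

$$
y_t\in\arg\min_y\; g(y)+\frac\rho2\|Ax_{t-1}+By-c+u_{t-1}\|^2, \tag{3}
$$

$$
x_t=\arg\min_x\; v_t^Tx+\frac\rho2\|Ax+By_t-c+u_{t-1}\|^2+\frac{\|x-x_{t-1}\|_G^2}{2\eta}, \tag{4}
$$

$$
u_t=u_{t-1}+Ax_t+By_t-c. \tag{5}
$$

As in [8], the minimum in (3) is taken to be attained. Ties are broken by any fixed rule, so $y_t$ does not depend on $\mathcal I_t$. We write $\mathbb E_t$ for the expectation over $\mathcal I_t$ given the past.

We use two textbook facts, whose proofs are recalled for completeness. The first is cocoercivity [12, Theorem 2.1.5]: if $h$ is convex and $L$-smooth, then

$$
\|\nabla h(q)-\nabla h(p)\|^2\le 2L\big(h(q)-h(p)-\nabla h(p)^T(q-p)\big). \tag{6}
$$

Indeed, the bracket is a nonnegative $L$-smooth function $\phi(q)$, so $0\le\phi(q-\nabla\phi(q)/L)\le\phi(q)-\|\nabla\phi(q)\|^2/(2L)$.

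The second concerns sampling without replacement. Let $\beta(b)=\frac{n-b}{b(n-1)}$, with $\beta(n)=0$. For vectors $a_1,\dots,a_n$ with mean $\bar a$,

$$
\mathbb E_t\Big\|\frac1b\sum_{i\in\mathcal I_t}a_i-\bar a\Big\|^2\le\frac{\beta(b)}n\sum_{i=1}^n\|a_i\|^2. \tag{7}
$$

This is trivial for $b=n$. Otherwise, let $S=\sum_i\|a_i-\bar a\|^2\le\sum_i\|a_i\|^2$. The products $(a_i-\bar a)^T(a_j-\bar a)$ with $i\ne j$ sum to $-S$. Hence the left side equals $\frac1{b^2}\big(\frac bn-\frac{b(b-1)}{n(n-1)}\big)S=\beta(b)S/n$.

## III. Analyzing SVRG-ADMM at the Origin

Our hypotheses are those of [8].

**Assumption 1.** For every $i$, the loss $f_i$ is convex and $L_i$-smooth.

**Assumption 2.** The regularizer $g$ is a proper convex function.

Let $L_{\max}=\max_iL_i$, and let $L_f$ be a smoothness constant of $f$. As in [8], fix a primal-dual solution $(x_*,y_*,u_*)$. Thus, for a subgradient $g'(y_*)\in\partial g(y_*)$,

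$$
\nabla f(x_*)=-\rho A^Tu_*,\qquad g'(y_*)=-\rho B^Tu_*,\qquad Ax_*+By_*=c. \tag{8}
$$

Progress is measured by the gap

$$
R(x,y)=f(x)-f(x_*)-\nabla f(x_*)^T(x-x_*)+g(y)-g(y_*)-g'(y_*)^T(y-y_*).
$$

We abbreviate

$$
\theta=4L_{\max}\eta\beta(b),\qquad M=\frac1\eta G+\rho A^TA .
$$

We first move the solution to the origin. Put $(x^\circ,y^\circ,u^\circ)=(x-x_*,y-y_*,u-u_*)$, and subtract from each function its tangent:

$$
\begin{aligned}
f_i^\circ(x^\circ)&=f_i(x)-f_i(x_*)-\nabla f_i(x_*)^Tx^\circ,\\
g^\circ(y^\circ)&=g(y)-g(y_*)-g'(y_*)^Ty^\circ.
\end{aligned}
$$

The smoothness and convexity constants are unchanged, and the estimator (2) becomes $v_t-\nabla f(x_*)$. By (8), up to terms independent of $x$ and $y$,

$$
\frac\rho2\|Ax+By-c+u\|^2=\frac\rho2\|Ax^\circ+By^\circ+u^\circ\|^2-\nabla f(x_*)^Tx^\circ-g'(y_*)^Ty^\circ .
$$

So the shifted iterates obey (3)–(5) for the new functions, with $c=0$. In all proofs we use these *centered coordinates* and drop the superscript. Then

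$$
c=0,\qquad f_i\ge f_i(0)=0,\qquad g\ge g(0)=0,\qquad R(x,y)=f(x)+g(y).
$$

### A. Strongly Convex Problems

The linear rate requires two more hypotheses.

**Assumption 3.** For some $\lambda_f>0$, the function $f-\frac{\lambda_f}2\|\cdot\|^2$ is convex.

**Assumption 4.** The rows of $A$ are linearly independent.

> **Algorithm 1** (SVRG-ADMM [8]). Start from $\tilde x_0,\tilde y_0$. In stage $s=1,2,\dots$:
>
> 1. Set $x_0=\tilde x=\tilde x_{s-1}$ and $u_0=-\frac1\rho(A^T)^\dagger\nabla f(\tilde x)$.
> 2. Perform (2)–(5) for $t=1,\dots,m$.
> 3. Set $\tilde x_s=\frac1m\sum_{t=1}^mx_t$ and $\tilde y_s=\frac1m\sum_{t=1}^my_t$.

Assumption 4 gives $(A^T)^\dagger A^T=I$, and so $u_*=-\frac1\rho(A^T)^\dagger\nabla f(x_*)$. Step 1 therefore also keeps its form in centered coordinates.

The two propositions below are stated in centered coordinates, and use only Assumptions 1 and 2. Let

$$
e_t=v_t-\nabla f(x_{t-1}),\qquad D_t=\nabla f(x_{t-1})^Tx_{t-1}-f(x_{t-1}).
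$$

Then $\mathbb E_te_t=0$. Also $D_t\ge0$, because $D_t$ is the amount by which $f(0)$ exceeds the tangent to $f$ taken at $x_{t-1}$. The key choice is to bound the variance by $D_t$ rather than by $f(x_{t-1})$.

**Proposition 1.** $\;\eta\,\mathbb E_t\|e_t\|^2\le\theta\,\big(D_t+f(\tilde x)\big)$.

*Proof.* By (7) with $a_i=\nabla f_i(x_{t-1})-\nabla f_i(\tilde x)$,

$$
\mathbb E_t\|e_t\|^2\le\frac{2\beta(b)}n\sum_{i=1}^n\big(\|\nabla f_i(x_{t-1})\|^2+\|\nabla f_i(\tilde x)\|^2\big)\le4L_{\max}\beta(b)\big(D_t+f(\tilde x)\big).
$$

The last step is (6) for $f_i$, with $(p,q)=(x_{t-1},0)$ in the first term and $(p,q)=(0,\tilde x)$ in the second. ∎

#### 1) Convergence Analysis

Define the energy $V_t=\frac12\|x_t\|_M^2+\frac\rho2\|u_t\|^2$. The next proposition accounts for a whole iteration.

**Proposition 2.** If $\eta\le1/L_f$ and $\theta\le1$, then

$$
\mathbb E_t\big[R(x_t,y_t)+V_t\big]\le V_{t-1}+\theta f(\tilde x). \tag{9}
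$$

*Proof.* Write $\Delta x=x_t-x_{t-1}$ and $\Delta u=u_t-u_{t-1}=Ax_t+By_t$. Let

$$
w=u_{t-1}+Ax_{t-1}+By_t=u_t-A\Delta x .
$$

The optimality conditions of (3) and (4) are

$$
-\rho B^Tw\in\partial g(y_t),\qquad v_t=-\rho A^Tw-M\Delta x. \tag{10}
$$

Since $g(0)=0$, the first gives $g(y_t)\le-\rho w^TBy_t$. Together with the second,

$$
\begin{aligned}
v_t^Tx_t+g(y_t)&\le-x_t^TM\Delta x-\rho w^T\Delta u\\
&=-x_t^TM\Delta x-\rho u_t^T\Delta u+\rho(A\Delta x)^T\Delta u\\
&=V_{t-1}-V_t-\frac1{2\eta}\|\Delta x\|_G^2-\frac\rho2\|A\Delta x-\Delta u\|^2 .
\end{aligned}
$$

The last line follows by expanding $V_{t-1}=\frac12\|x_t-\Delta x\|_M^2+\frac\rho2\|u_t-\Delta u\|^2$. Smoothness of $f$ and $L_fI\preceq G/\eta$ give

$$
f(x_t)\le\nabla f(x_{t-1})^Tx_t-D_t+\frac1{2\eta}\|\Delta x\|_G^2 .
$$

Adding the two inequalities,

$$
R(x_t,y_t)+V_t\le V_{t-1}-D_t-e_t^Tx_t. \tag{11}
$$

As $w$ does not depend on $\mathcal I_t$, (10) shows that $x_t+M^{-1}e_t$ does not either. Using $\mathbb E_te_t=0$, $M^{-1}\preceq\eta I$, Proposition 1 and $\theta\le1$,

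$$
-\mathbb E_t\,e_t^Tx_t=\mathbb E_t\,e_t^TM^{-1}e_t\le\eta\,\mathbb E_t\|e_t\|^2\le D_t+\theta f(\tilde x).
$$

Thus $D_t$ cancels when we take the expectation of (11). ∎

Linear convergence follows by summation.

**Theorem 1.** Let Assumptions 1–4 hold, with $0<\eta\le1/L_f$ and $\theta\le1$. Put

$$
\kappa_0=\theta+\frac Km,\qquad K=\frac{\|G+\eta\rho A^TA\|}{\eta\lambda_f}+\frac{L_f}{\rho\,\sigma_{\min}(AA^T)} .
$$

Then Algorithm 1 satisfies $\mathbb ER(\tilde x_s,\tilde y_s)\le\kappa_0^s\,R(\tilde x_0,\tilde y_0)$ for all $s$.

*Proof.* Condition on the start of stage $s$. Strong convexity gives $\|\tilde x\|^2\le2f(\tilde x)/\lambda_f$, and (6) gives $\|\nabla f(\tilde x)\|^2\le2L_ff(\tilde x)$. Since $\|(A^T)^\dagger\|^2=1/\sigma_{\min}(AA^T)$,

$$
V_0\le\frac{\|M\|}2\|\tilde x\|^2+\frac{\|\nabla f(\tilde x)\|^2}{2\rho\,\sigma_{\min}(AA^T)}\le Kf(\tilde x).
$$

Sum (9) over $t=1,\dots,m$. As $R$ is convex, $V_m\ge0$ and $g\ge0$,

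$$
\mathbb ER(\tilde x_s,\tilde y_s)\le\frac1m\sum_{t=1}^m\mathbb ER(x_t,y_t)\le\frac{V_0}m+\theta f(\tilde x)\le\kappa_0R(\tilde x_{s-1},\tilde y_{s-1}).
$$

Take total expectations and iterate. ∎

Theorem 1 contains the result of Zheng and Kwok, for every $B$, $c$, $b$ and $G\succeq I$.

**Corollary 1** ([8, Theorem 1]). Let Assumptions 1–4 hold, and let $0<\eta<\min\{\frac1{L_f},\frac1{4L_{\max}\beta(b)}\}$. Put

$$
\kappa=\frac{\|G+\eta\rho A^TA\|}{\lambda_f\eta(1-\theta)m}+\frac{\theta(m+1)}{(1-\theta)m}+\frac{L_f}{\rho(1-\theta)\sigma_{\min}(AA^T)m}.
$$

Then $\mathbb ER(\tilde x_s,\tilde y_s)\le\kappa^sR(\tilde x_0,\tilde y_0)$. In particular, the convergence is linear when $\kappa<1$.

*Proof.* Here $\theta<1$, and $\kappa=(\kappa_0+\theta/m)/(1-\theta)\ge\kappa_0$. ∎

**Remark 1.** The inequality $\kappa\ge\kappa_0$ is strict whenever $b<n$. For example, $\theta=0.4$ and $m=10K$ give $\kappa_0=1/2$, while $\kappa>5/6$. Moreover, $\kappa<1$ forces $\theta<1/2$, whereas $\kappa_0<1$ holds for every $\theta<1$ once $m>K/(1-\theta)$.

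#### 2) Choice of the Penalty $\rho$

Take $G=I$, or the linearized choice $G=(1+\eta\rho\|A^TA\|)I-\eta\rho A^TA$. In both cases,

$$
K=\frac1{\eta\lambda_f}+\frac{\rho\,\sigma_{\max}(AA^T)}{\lambda_f}+\frac{L_f}{\rho\,\sigma_{\min}(AA^T)} .
$$

This is smallest at $\rho^2=L_f\lambda_f/\big(\sigma_{\max}(AA^T)\sigma_{\min}(AA^T)\big)$. The penalty recommended in [8] therefore also minimizes the sharper factor $\kappa_0$.

### B. General Convex Problems

Without Assumptions 3 and 4, Zheng and Kwok use a variant [8, Algorithm 2] in which $x$ and $u$ are not reset between stages. Its iterations can thus be numbered consecutively as $t=1,\dots,T$, where $T=ms$. The first snapshot is $x_0$, and each later snapshot is the average of the $x_t$ in the preceding stage. The output $(\bar x,\bar y)$ is the average of all $T$ iterates. Proposition 2 applies without change.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $0<\eta\le1/L_f$ and $\theta<1$. For every $\zeta>0$,

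$$
\mathbb E\big[R(\bar x,\bar y)+\zeta\|A\bar x+B\bar y-c\|\big]\le\frac{\theta mR(x_0,y_*)+\frac12\|x_0-x_*\|_M^2+\rho\|u_0-u_*\|^2+\zeta^2/\rho}{(1-\theta)ms}.
$$

*Proof.* Sum (9) over $t=1,\dots,T$. For each snapshot after the first, convexity bounds $mf(\tilde x)$ by the sum of $R(x_t,y_t)$ over the preceding stage. Hence

$$
(1-\theta)\sum_{t=1}^T\mathbb ER(x_t,y_t)+\frac\rho2\mathbb E\|u_T\|^2\le V_0+\theta mf(x_0).
$$

By (5) and Young's inequality,

$$
\zeta T\|A\bar x+B\bar y\|=\zeta\|u_T-u_0\|\le\frac\rho2\|u_T\|^2+\frac\rho2\|u_0\|^2+\frac{\zeta^2}\rho .
$$

Add the expectation of this to the previous bound, and divide by $(1-\theta)T$. The claim follows from the convexity of $R$ and $1-\theta\le1$. ∎

**Remark 2.** The bound in [8, Theorem 2] assumes $\theta<1/2$. It has $\theta(m+1)$ in place of $\theta m$, and $1-2\theta$ in place of $1-\theta$. It is therefore implied by Theorem 2.

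### C. Comparison with Earlier Analyses

Table I lists the guarantees side by side.

**Table I.** Guarantees for SVRG-ADMM when $\eta<1/L_f$.

| | contraction factor | linear rate for large $m$ | general convex rate |
|---|---|---|---|
| Zheng and Kwok [8] | $\dfrac{\theta+(K+\theta)/m}{1-\theta}$ | $\theta<1/2$ | $\theta<1/2$ |
| this paper | $\theta+K/m$ | $\theta<1$ | $\theta<1$ |

The arXiv text of [8] available to us states its results without proofs. We therefore compare arguments using the variance bound stated there and the closest published analyses.

The model for these is the analysis of proximal SVRG by Xiao and Zhang [4], which has no dual variable. The nearest primal-dual proof we know is that of Zhu and Zhang [11]. It concerns a different algorithm, but uses the variance bound of [8] and reaches a factor of the same form as $\kappa$. The ADMM results in [9], [10] do not contain Corollary 1. For $b<n$, the theorem in [9] excludes the momentum weight that recovers SVRG-ADMM. The theorem in [10] takes $G=I$ and has different constants.

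The present proof dispenses with three steps.

1. **Separate primal and dual estimates.** In [11], each update has its own lemma, and the coupling terms are carried through the sum over a stage. The stage inequality in [9, Lemma 2] likewise retains coupling terms and squared dual increments. Here they form one square, which is dropped immediately.
2. **Conversion of objective values into $R$.** The proof in [11] inserts the optimality conditions into its running estimates. Here they are used only to center the problem, after which $R$ is the objective itself.
3. **Absorption of the previous gap.** The variance bound of [8] would put $\theta f(x_{t-1})$ on the right side of (9). One must then shift indices, treat the end terms and divide by $1-\theta$, as in [4], [11]. Here the corresponding term is $\theta D_t$, and the smoothness inequality already supplies $-D_t$. This is also the source of the better constants.

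The tools themselves come from earlier work. Subtracting the tangent from each $f_i$ is the device behind the variance lemmas of [3], [4], and we apply it to the whole algorithm. The auxiliary multiplier $w$ and quadratic energies such as $V_t$ are standard for batch ADMM; see He and Yuan [13]. The point $x_t+M^{-1}e_t$ is the full-gradient iterate of [4], [11]. Using cocoercivity in both directions, so that one part of the variance cancels, comes from the analysis of SAGA [5, Lemmas 1 and 2], where it enters a recursion for squared distances. Finally, the gap $R$ and the dual reset that controls $V_0$ are due to Zheng and Kwok [8].

## IV. Conclusion

We derived the linear convergence of SVRG-ADMM from a single inequality for one iteration. Its proof consists of centering the problem, completing a square, and cancelling one variance term. The argument covers the full setting of the original theorem, lowers its contraction factor, and also gives the rate for general convex problems.
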